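# Cost-Per-Action Mechanisms When Nothing Is Verifiable: False Reports, Fake Traffic and Fake Identities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cost-per-action (CPA) charging is meant to protect advertisers from fraudulent traffic, but it relies on advertisers to report their own conversions. Known truthful CPA mechanisms resolve this by trusting the count of impressions and the identities of the advertisers. We show that this trust can be fatal: in the mechanism of Nazerzadeh, Saberi and Vohra, a losing advertiser who combines fake traffic with false reports can take almost the whole market for almost nothing.

We give a prior-free mechanism that verifies neither reports, nor traffic, nor identities. No advertiser ever pays more for an item than she reports for it, and fake traffic has exactly no effect when advertisers are truthful. For i.i.d. utilities and $N$ genuine users, welfare and revenue are within $\tilde O(N^{2/3})$ of the second-price auction. No advertiser gains more than $\tilde O(N^{2/3})$ from any deviation, with no limit on her fake requests or accounts. We prove that the exponent $2/3$ is optimal. We also obtain sublinear bounds for utilities that drift.

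**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics; I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Economics, Algorithms, Theory

**Keywords:** Mechanism Design, Cost-Per-Action, Click Fraud, False Names

## 1. INTRODUCTION

An advertiser who pays per impression or per click also pays for bots. Under cost-per-action (CPA) charging she pays only when a user does something of value, such as making a purchase. The publisher cannot see these actions, so the advertiser may hide them.

Nazerzadeh, Saberi and Vohra [18] showed how to remove the incentive to hide, asymptotically and without a prior. Their mechanism gives each advertiser some free items, estimates her value per item from her reports, and charges the winner the estimated value of her best rival. The winner's bill is thus, in essence, a number of impressions times a price per impression.

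Both factors can be manipulated with fake traffic. Moreover, the usual argument that fake actions are expensive does not apply, because a self-reported action costs nothing to invent. There is also a second weakness, which [18] lists among its open problems: an advertiser can collect free items under many names. The remedy suggested there is to charge newcomers per click, which exposes them to fraud again.

Can a CPA market work when reports, traffic and identities can all be faked at once, for free and in any quantity? We show that it can, and for i.i.d. utilities we determine the cost up to logarithmic factors.

### 1.1 Model

A publisher receives a stream of requests and assigns each to at most one account. The owner of the account observes her utility and makes a report, and the account is charged. Some requests come from genuine users. The others are fake and worthless, and the mechanism cannot tell which are which. It also cannot tell which accounts share an owner. We ask for four properties.

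1. Each payment lies between zero and the report for that item.
2. When advertisers are truthful, fake traffic changes nothing.
3. No advertiser or coalition can earn much more than in a second-price auction for the genuine users, whatever reports, requests and accounts it fabricates.
4. Truthful play nearly achieves the welfare and revenue of that auction.

Errors must be small relative to the number $N$ of *genuine* users. The mechanism does not know $N$ and cannot observe it.

Our mechanism achieves all four properties, using three ideas. First, it never counts requests. Advertisers race to accumulate reported value on equal random samples of the traffic, and the races serve as the clock. Second, it extends no credit. What an account paid to win one race is its deposit while it holds the traffic during the next, so nothing is gained by defaulting and returning under a new name. Third, each new account halves the sampling rate, which limits what a crowd of accounts can take from the samples.

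For i.i.d. utilities the error is $\tilde O(N^{2/3})$ (Theorem 7). This is the order that the analysis of [18] gives when traffic and identities are trusted. No mechanism has a smaller exponent, even against one extra account and about one fake request per genuine user (Theorem 9). For evolving utilities the mechanism competes with the allocation that follows the best advertiser over time (Theorem 11).

### 1.2 Related Work

Incentives under CPA charging are discussed by Mahdian and Tomak [16] and by Agarwal, Athey and Yang [1]. Shen, Wang and Zuo [19] use credit accounts to obtain ex-post individual rationality. Kandasamy et al. [13] extend the setting of [18] to general VCG mechanisms, with errors $\tilde O(N^{2/3})$. Braverman et al. [6] study bandit arms that withhold rewards, and Ben Yahmed et al. [5] obtain square-root regret when arms cannot overstate them. In all of these models every round is genuine and every participant has one identity.

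Immorlica et al. [12] give estimators of click-through rates that resist click fraud. Lykouris et al. [14] and Golrezaei et al. [11] allow more general corruption than we do, and their regret grows with its amount. Closest to our treatment of traffic is the work of Lykouris et al. [15] on bandits whose mean rewards are scaled by an adversary. The idea of sampling at random and not relying on the number of rounds appears there. In that work the learner observes the rewards, and there are no payments or strategic agents. Our scores are the importance-weighted estimates of Auer et al. [2].

False-name bidding was studied by Yokoo et al. [20]. Our deposits follow Friedman and Resnick's idea [10] that newcomers should pay dues. Here the dues must come out of reported utility. Shrinking a common pool exponentially in the number of identities is a known defense; see Mazorra and Della Penna [17].

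Earlier $N^{2/3}$ lower bounds have other causes. Those of [4, 7] concern exact truthfulness in pay-per-click auctions, and they can be circumvented by randomization [3]. That of [13] concerns the accuracy of the realized payments. Ours allows randomization and approximate truthfulness, and does not require accurate payments. Its score-function step is in the spirit of fingerprinting arguments in privacy [8].

## 2. DEFINITIONS AND NOTATION

There are $n\ge2$ advertisers and a sequence of genuine users $s=1,2,\dots$. User $s$ is worth $u_{is}\in[0,1]$ to advertiser $i$. The utilities are adapted to a filtration $(\mathcal F_s)$ that is unaffected by play, and they may be correlated across advertisers. Let $\mu_{is}=E[u_{is}\mid\mathcal F_{s-1}]$. Let $\mu^*_s$ and $\gamma_s$ be the highest and second highest of $\mu_{1s},\dots,\mu_{ns}$.

Each genuine user generates one *request*. Before any genuine user, anyone may insert finitely many *fake* requests, whose utility is zero for every advertiser. Advertisers may also open finitely many *accounts*, at any point in the sequence of events. These choices may depend on the entire past, including $\mathcal F_{s-1}$ and which requests were fake. They may not depend on the mechanism's future random choices.

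The mechanism assigns each request to an account or withholds it. The owner of the account observes her utility and reports some $r\in[0,1]$, and the account is charged. The mechanism sees only the sequence of account openings, requests and reports.

An advertiser's profit is her utility minus her payments, summed over her accounts. Quantities at *horizon* $N$ include everything that happens before user $N+1$ arrives.

**Definition 1.** *An advertiser is* truthful *if she holds one account, opened before the first genuine user, inserts no requests, and always reports her realized utility.*

The benchmark is a second-price auction for each genuine user, with bids $\mu_{is}$. Its welfare is $E\sum_{s\le N}\mu_s^*$ and its revenue is $E\sum_{s\le N}\gamma_s$. A nonempty proper subset $C$ of the advertisers, colluding in this auction, can earn
$$V_C(N)=E\sum_{s\le N}\Big(\max_{i\in C}\mu_{is}-\max_{j\notin C}\mu_{js}\Big)^+ .$$
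We write $V_i$ for $V_{\{i\}}$. Note that $\sum_iV_i(N)=E\sum_{s\le N}(\mu^*_s-\gamma_s)$.

**Definition 2.** *A mechanism is* robust with error $\mathcal E(N)$ *if it has the following properties at every horizon $N$.*

**Individual Rationality:** Only the account receiving a request is charged for it, and its payment lies in $[0,r]$.

**Immunity to Fake Traffic:** If all advertisers are truthful, fake requests generate no payments. The joint distribution of allocations and payments for genuine users does not depend on how fake requests are inserted.

**Incentive Compatibility:** If the advertisers outside $C$ are truthful, the expected total profit of $C$ is at most $V_C(N)+\mathcal E(N)$, under every strategy of $C$ and any fake traffic.

**Efficiency:** If all advertisers are truthful, the expected welfare, the expected revenue and each expected profit are within $\mathcal E(N)$ of their benchmark values.

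By the last two properties, a single advertiser gains at most $2\mathcal E(N)$ by deviating. This is an additive guarantee, as in [13]. It implies the relative guarantee of [18] for advertisers with $\mathcal E(N)=o(V_i(N))$.

As in [18], $n$ is a constant, although our mechanism is not told its value. The notation $O(\cdot)$ hides constants that depend only on $n$ and on the parameter $\epsilon$ below. The notation $\tilde O(\cdot)$ also hides powers of $\log N$. We take $N\ge2$.

## 3. PROPOSED MECHANISM

The mechanism $\mathcal R_\epsilon$ has one parameter. We use $\epsilon=1/3$ when expected utilities are constant over time, and $\epsilon\in\{1/5,1/6,\dots\}$ when they may change.

Play is divided into *rounds*, and each round has a *level* $\ell$. The level starts at zero. It rises by one whenever an account is opened, and whenever $2^{(1/\epsilon-3)\ell}$ rounds have been completed at the current level. Opening an account also aborts the current round and starts a new one. The number $m$ of accounts is therefore fixed within a level, and $m\le\ell$. A round at level $\ell$ uses the parameters
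$$\eta=2^{-\ell},\qquad q=\eta/m,\qquad K=10^6\,\ell/q^3 .$$

In each round, every account $j$ accumulates a *score* $z_j$, and the first account to reach $K$ wins. The winner is the *leader* of the next round. A round that follows the opening of an account has no leader.

The leader's *deposit* is $d=q'K'$, where primes denote the parameters of the round that she won. The deposit is not a separate charge: she paid at least this much in winning. It is never refunded.

Finally, let $S_j$ be the sum of the scores of account $j$ in all earlier rounds, including aborted ones. The *limit* of $j$ is $(1+S_j)^{4\epsilon}$ if $\epsilon\le1/5$, and is infinite if $\epsilon=1/3$. Figure 1 describes a round.

> Set $z_j\leftarrow0$ for all $j$, and set the arrears $A\leftarrow0$. Let $i$ be the leader, if there is one.
>
> The leader is *dismissed* for the rest of the round as soon as $A+1/q>d$, or the score of another account reaches that account's limit. Until then she is *active*.
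>
> For each request:
>
> - With probability $\eta$, *explore*:
>   - Assign the request to a uniformly random account $j$, and charge its full report $r$.
>   - Set $z_j\leftarrow z_j+r/q$.
>   - Add to $A$ the resulting increase in $(1-\eta)\max_{k\ne i}z_k$.
>   - If $z_j\ge K$, then $j$ wins and the round ends.
> - With probability $1-\eta$, *exploit*:
>   - If there is no active leader, withhold the request.
>   - Otherwise assign it to $i$, receive her report $r$, charge $\min\{r,A\}$, and subtract the charge from $A$.
>
> **Figure 1: One round of mechanism $\mathcal R_\epsilon$**

The score $z_j$ estimates the total value of the round's traffic to $j$. Thus the leader is billed for what her best rival would have made of the traffic, and the volume of traffic never enters.

The limits matter only when utilities change. Without them, an advertiser could drive up the level until one round covered the whole horizon. She would then pay only for her best *fixed* rival.

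**Proposition 1.** *$\mathcal R_\epsilon$ is individually rational and immune to fake traffic.*

**Proof.** Every charge is $r$ or $\min\{r,A\}$, and $A\ge0$. A withheld request or a report of zero produces no payment and leaves the state unchanged. Each request is assigned by a fresh random draw whose distribution depends only on the state. Hence, with truthful advertisers, deleting the fake requests leaves a run distributed exactly as a run without them. □

### 3.1 Sufficient Conditions

The other two properties require that expected utilities not change too often. Fix the horizon $N$ and let $\theta=N^{-2\epsilon}/(400n)$.

Divide the users into *stretches* as follows. The first stretch starts at user 1. If the current stretch started at $s_0$, the next one starts at the first $s$ with $\max_i|\mu_{is}-\mu_{is_0}|>\theta$. Call such an $s$ a *change point*. Let $\Lambda$ be the number of change points up to $N$, and define
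$$\Delta(N)=N^{1-\epsilon}+N^{4\epsilon}E[\Lambda].$$
Throughout this section, either $\epsilon\le1/5$ and the utilities are arbitrary, or $\epsilon=1/3$ and each $\mu_{is}$ is constant in $s$. In the second case $\Lambda=0$.

Let $\ell_N=\lceil\epsilon\log_2N\rceil$. Since $m\le\ell$, every round has $\eta K\le10^6\ell^44^\ell$. Therefore, under any play,
$$\sum_{\text{rounds of level}\ \le\ \ell_N}\eta K\ \le\ 10^6\sum_{\ell\le\ell_N}\ell^4\,2^{(1/\epsilon-1)\ell}\ =\ \tilde O(N^{1-\epsilon}).\tag{1}$$

**Theorem 2.** *If the advertisers outside $C$ are truthful, then under every strategy of $C$ and any fake traffic, the expected profit of $C$ is at most $V_C(N)+\tilde O(\Delta(N))$.*

The proof has two parts. The deposits ensure that the coalition pays an outsider's value for everything it receives as leader. Lemma 3 shows that the explored traffic has little value to any outsider, so little is lost by not collecting that price for it.

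Let $\eta_s$ and $q_s$ be the parameters in force when user $s$ arrives. For a truthful advertiser $j$, let $\hat u_{js}$ be the increase in her score due to user $s$. It equals $u_{js}/q_s$ with probability $q_s$, and zero otherwise. Its conditional mean given the past is $\mu_{js}$. Fake requests add nothing to her score.

**Lemma 3.** *If $j$ is truthful, then $E\sum_{s\le N}\eta_s\mu_{js}=\tilde O(N^{1-\epsilon})$, whatever anyone else does.*

**Proof.** Users arriving at levels above $\ell_N$ have $\eta_s\le N^{-\epsilon}$, so they contribute at most $N^{1-\epsilon}$. For the other users, replace $\mu_{js}$ by $\hat u_{js}$, which preserves the expectation. Within a round, the $\hat u_{js}$ sum to less than $K+1/q\le2K$. Now apply (1). □

**Proof of Theorem 2.** Let $j(s)$ be the outsider with the highest expected utility at the start of the stretch containing $s$, and let $\nu_s=\mu_{j(s),s}$. Both are determined before user $s$ arrives, and
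$$\nu_s\ge\max_{j\notin C}\mu_{js}-2\theta.\tag{2}$$
Let $a_s$ indicate that an account of $C$ is the active leader when user $s$ arrives.

Consider a round led by an account $i$ of $C$. Call the requests within the horizon at which it is active its *tenure*. Before each of these requests $A+1/q\le d$, and one request raises $A$ by at most $1/q$. So $A\le d$ at the end of the tenure. At that moment, by the definition of $A$,
$$d+(\text{exploitation payments in this round})\ \ge\ (1-\eta)\max_{k\ne i}z_k.\tag{3}$$
Account $i$ paid at least $d$ for exploration in the preceding round. Each round precedes only one round, so the left sides of (3), summed over the rounds led by $C$, are at most the total payment of $C$.

Split the genuine users of the tenure into pieces at the change points. On each piece $j(s)$ is a fixed outsider $j$, and the sum of $\hat u_{js}$ over the piece is at most $z_j$ at the end of the piece. For the last piece, this is at most the maximum in (3). For any earlier piece, it is less than the limit of $j$, because the leader was still active afterwards. Over all rounds there are at most $\Lambda$ earlier pieces. With $\bar S_j=\sum_{s\le N}\hat u_{js}$, we obtain
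$$\text{payment of }C\ \ge\ \sum_{s\le N}(1-\eta_s)a_s\hat u_{j(s),s}\ -\ \Lambda\sum_{j\notin C}(1+\bar S_j)^{4\epsilon}.\tag{4}$$

If $\epsilon=1/3$, the last term is zero. Otherwise, condition on $\mathcal F_N$. This fixes $\Lambda$, and it gives $\bar S_j$ the conditional mean $\sum_{s\le N}u_{js}\le N$. Since $4\epsilon<1$, Jensen's inequality bounds the expectation of the last term by $n(1+N)^{4\epsilon}E[\Lambda]$.

Given the past, the coalition receives user $s$ with probability at most $\pi_s=\eta_s+(1-\eta_s)a_s\le1$. The assignment is conditionally independent of that user's utilities. By (4), the expected profit of $C$ is at most
$$E\sum_{s\le N}\pi_s\Big(\max_{i\in C}\mu_{is}-\nu_s\Big)+E\sum_{s\le N}\eta_s\nu_s+O\big(N^{4\epsilon}E[\Lambda]\big).$$
By (2), the first term is at most $V_C(N)+2\theta N$. The second is $\tilde O(N^{1-\epsilon})$ by Lemma 3, summed over the outsiders. □

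It remains to show that these precautions rarely obstruct truthful advertisers. The delicate case is a near tie. There the leader has no margin from which to pay a noisy bill, and she must get through the round on her deposit.

**Theorem 4.** *If all advertisers are truthful, then the expected welfare, the expected revenue and each expected profit are within $\tilde O(\Delta(N))$ of their benchmark values.*

By Proposition 1 we may assume that there are no fake requests. Then $m=n$, the first round with any requests has level $n$, and the sequence of levels of the rounds is deterministic.

For a given round, let $I$ be the set of its users among the first $N$. For an interval $J\subseteq I$, write $\mu_j(J)$, $\mu^*(J)$, $\gamma(J)$ and $z_j(J)$ for the sums over $J$ of $\mu_{js}$, $\mu^*_s$, $\gamma_s$ and $\hat u_{js}$. Let $y_j(J)$ be the sum of $u_{js}$ over those $s\in J$ at which the mechanism chose to exploit.

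Put $\zeta=q/200$. The round is *accurate* if, for every $j$ and every initial segment $J$ of $I$,
$$|z_j(J)-\mu_j(J)|\le\zeta K,\qquad |y_j(J)-(1-\eta)\mu_j(J)|\le\zeta K.\tag{5}$$
The next lemma is proved in Appendix A.

**Lemma 5.** *In an accurate round, $\mu_j(I)\le3K/2$ for all $j$. Given the history at the start of a round, it is inaccurate with probability at most $\eta$, and $E[\mu^*(I)\mathbf 1\{\text{inaccurate}\}]=O(\eta K)$.*

**Proof of Theorem 4.** We may assume $\ell_N\ge n$, since otherwise $N=O(1)$. Let $\bar K=\tilde O(N^{3\epsilon})$ be the value of $K$ at level $\ell_N$. For a round, let $W$ be the realized utility and $P$ the total payment on $I$. We bound the two shortfalls
$$\mu^*(I)-W\qquad\text{and}\qquad\mu^*(I)-\gamma(I)-(W-P).\tag{6}$$
Since $0\le P\le W$, both are at most $\mu^*(I)$.

*Bad rounds.* We discard six kinds of rounds, showing for each kind that the expected sum of $\mu^*(I)$ is $\tilde O(\Delta(N))$. Each kind excludes the earlier ones.

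1. *The first round.* Here $E\mu^*(I)\le E\sum_jz_j(I)\le nK+1/q=O(1)$.

2. *Rounds above level $\ell_N$.* To complete level $\ell_N$, the scores at that level must total at least $2^{(1/\epsilon-3)\ell_N}\bar K\ge2nN$. Each user's contribution to this total has conditional mean at most $n$ and conditional variance at most $n/q$. By Chebyshev's inequality, the level is completed within $N$ users with probability at most $1/(qnN)=2^{\ell_N}/N$. These rounds therefore cost $O(N^\epsilon)$.

3. *Rounds that are inaccurate or follow an inaccurate round.* By Lemma 5, each round contributes $O(\eta K)$ in expectation. Apply (1). All remaining rounds have $\mu^*(I)=O(\bar K)$.

4. *Rounds that contain a change point or follow a round that does.* There are at most $2\Lambda$ of these.

5. *Rounds inside a stretch that starts with $\mu^*_s<N^{-\epsilon}$.* Their users have $\mu_s^*\le2N^{-\epsilon}$, for a total of at most $2N^{1-\epsilon}$.

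6. *Rounds in which some account $j$ reaches its limit.* Here $\alpha=4\epsilon\le4/5$. Let $x=1+S_j$ at the start of such a round. Scores are below $2\bar K$, so $x\le(2\bar K)^{1/\alpha}$. The round raises $x$ by at least $x^\alpha$, and hence raises $x^{1-\alpha}$ by at least $(1-\alpha)x^\alpha(2x)^{-\alpha}\ge1/10$. So there are $O(\bar K^{(1-\alpha)/\alpha})$ such rounds. They cost $O(\bar K^{1/\alpha})=\tilde O(N^{3/4})$ in total.

*Good rounds.* Any other round is accurate, follows an accurate round, and lies with that round in one stretch. Let $\mu_j^\circ$ be the expected utilities at the start of the stretch, and let $M=\mu^\circ_{k}$ be the largest of them. Then $M\ge N^{-\epsilon}$ and $\zeta\ge N^{-\epsilon}/(400n)$, so $\theta\le\zeta M$.

We first show that the leader $i$ is nearly the best advertiser. Let $I'$ be the preceding round, for which $\zeta'\le2\zeta$. If $i\ne k$, then $z_i(I')\ge K'>z_k(I')$, and (5) gives $\mu_i(I')\ge(1-4\zeta)\mu_k(I')$. This inequality is trivial if $i=k$. Dividing by $|I'|$,
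$$\mu_i^\circ+\zeta M\ge(1-4\zeta)(1-\zeta)M .$$
Hence $\mu_i^\circ\ge(1-6\zeta)M$, and $\mu_s^*-\mu_{is}\le8\zeta M$ on $I$. By Lemma 5, $|I|(1-\zeta)M\le\mu_k(I)\le3K/2$, so $|I|M\le2K$. Therefore
$$\mu^*(J)-\mu_i(J)\le16\zeta K\qquad\text{for all intervals }J\subseteq I.\tag{7}$$

Next we show that the leader is never dismissed. While she is active, each request updates the arrears by a rule of the form $A\leftarrow(A+X)^+$. Here $X$ is the increase in her bill when the mechanism explores, and minus her report when it exploits. So $A$ is the sum of the $X$'s over some interval $J$, possibly empty. By (5) and (7),
$$A\le(1-\eta)\max_{j\ne i}z_j(J)-y_i(J)\le16\zeta K+4\zeta K=qK/10 .$$
Since $\ell'\ge\ell/2$ and $q'\le2q$, her deposit is $d=10^6\ell'/q'^2\ge qK/8$. Also $1/q\le qK/40$. Thus $A+1/q\le d$ throughout. No account reaches its limit in a good round, so she stays active.

It follows that
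$$W\ge y_i(I)\ge\mu^*(I)-17\zeta K-2\eta K .$$
Exploration payments are $q\sum_jz_j(I)\le\eta K+1$. For $j\ne i$ we have $\min\{\mu_{is},\mu_{js}\}\le\gamma_s$, and hence $\mu_{js}\le\gamma_s+\mu^*_s-\mu_{is}$. So exploitation payments are at most
$$\max_{j\ne i}z_j(I)\le\gamma(I)+17\zeta K .$$
Both shortfalls in (6) are therefore at most $O(\eta K)$ in a good round, and (1) bounds their sum.

*Conclusion.* Let $U_i$ be the expected profit of advertiser $i$. We have shown that expected welfare is at most $\tilde O(\Delta(N))$ below the benchmark, which it cannot exceed. We have also shown that $\sum_iU_i\ge\sum_iV_i(N)-\tilde O(\Delta(N))$. Theorem 2, applied to truthful play, gives $U_i\le V_i(N)+\tilde O(\Delta(N))$ for every $i$. Hence $|U_i-V_i(N)|=\tilde O(\Delta(N))$. Revenue is welfare minus total profit, so it satisfies the same bound. □

**Corollary 6.** *$\mathcal R_\epsilon$ is robust with error $\tilde O(\Delta(N))$.*

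## 4. INDEPENDENT AND IDENTICALLY DISTRIBUTED UTILITIES

Suppose that the utility vectors of the genuine users are i.i.d., and that each is independent of $\mathcal F_{s-1}$. Then $\Lambda=0$, and Corollary 6 gives our main upper bound.

**Theorem 7.** *For i.i.d. utilities, $\mathcal R_{1/3}$ is robust with error $\tilde O(N^{2/3})$, uniformly over all distributions.*

For comparison, consider the i.i.d. mechanism of [18]. It gives away request $t$ at random with a probability that tends to zero in $t$. Otherwise it selects the advertiser with the highest average report, breaking ties at random. Whenever she is selected in this way, her cumulative payment is reset to at most her number of such wins times the best current average of a rival.

**Proposition 8.** *Let $u_{1s}=1$ and $u_{2s}=1/2$ for all $s$, so that $V_2(N)=0$. In the mechanism of [18], advertiser 2 can earn at least $N/2-2$ using one account.*

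**Proof.** She reports zero until advertiser 1 has received a genuine user. This takes two users in expectation and costs her nothing. She then inserts $F$ fake requests and reports zero on them. Next she inserts further fake requests until she receives one. She reports 1 on that request and on all later ones.

Let $n_1$ and $n_2$ be the numbers of requests that the two advertisers have received when she first reports 1. Advertiser 1 had the higher average throughout the fake traffic. So, as $F\to\infty$, we have $n_1\to\infty$ and $n_2/n_1\to0$ in probability.

From then on, the average of advertiser 1 is at most $N/n_1$, and that of advertiser 2 is at least $1/n_2$. With probability tending to one, advertiser 2 receives all the remaining users. Her payment is at most $N\min\{1,N/n_1\}$, whose expectation tends to zero. Her limiting profit is thus at least $(N-2)/2$. □

### 4.1 A Matching Lower Bound

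The lower bound applies to a wider class of mechanisms than Definition 2 allows. They may know $N$, issue refunds and react to fake traffic, and they need not meet any revenue target.

**Theorem 9.** *Consider a mechanism in which the cumulative payment of each account always lies between zero and its cumulative reports. Suppose that in every i.i.d. market with two or three advertisers, and at every horizon up to $N$:*

*(i) truthful play without fake traffic loses at most $R$ in expected welfare;*

*(ii) no single advertiser gains more than $R$ in expectation by deviating from that play.*

*Then $R=\Omega(N^{2/3}/\log^2N)$.*

The idea is as follows. The winner's bill must grow with the volume of genuine traffic. The only independent evidence of that volume is her rivals' reports, and an efficient mechanism collects only about $R$ of them. Each such report must therefore move the bill by about $N/R$. If one rival is the winner's own second account, it can omit about $\sqrt R$ conversions without looking unusual. This saves her $N/\sqrt R$, which must be at most about $R$.

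To make this precise, take $N$ large, assume without loss of generality that $R\ge1$, and put $H=\lfloor N/(20\ln N)\rfloor$. We evaluate play at an independent *geometric horizon* $G\in\{0,1,\dots\}$ with mean $h\in\{H,2H\}$. Equivalently, whenever a genuine user is about to arrive, the accounting stops with probability $1/(h+1)$.

The welfare loss and the gain from a deviation are at most $g$ at any horizon $g$, and $E[G\mathbf 1\{G>N\}]\le1$. So (i) and (ii) hold at these random horizons with $2R$ in place of $R$. The following approximate envelope formula is proved in Appendix B.

**Lemma 10.** *Suppose advertiser 1 has constant utility $v$, and her one or two rivals have highest mean $w\in(0,v)$. At a geometric horizon with mean $h\in\{H,2H\}$, her truthful profit is within $\rho_0=O(R\log N)$ of $(v-w)h$.*

**Proof of Theorem 9.** Let $\kappa\le1/72$ be a small absolute constant, to be fixed in Step 3. Put
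$$w=1-\kappa,\qquad\rho=\rho_0+12R/\kappa,\qquad k=\lceil\rho/\kappa\rceil .$$
We may assume $\rho\le\kappa H$, since otherwise the theorem holds. Thus $k\le H$.

*Step 1: a family of experiments.* For parameters $a,b,c$ in a small neighborhood of $[1/2,3/4]$, run the mechanism with three accounts as follows. Call a request *missed* if it is not assigned to account 1. Call a step *early* if fewer than $k$ requests have been missed before it.

At an early step, stop with probability $a/(H+a)$, and otherwise present a request. If account 1 receives it, the report is $1/2$. If account 2 or 3 receives it, the report is a fresh Bernoulli variable with mean $wb$ or $wc$, respectively. At all other steps, do the same with $a=b=c=1/2$.

Let $T$ be the number of requests, $Z$ the number missed, and $P_1$ the total payment of account 1. Define
$$f=P_1+3Z\in[0,3T],\qquad F(a,b,c)=E[f].$$

The experiment $(\frac12,\frac12,\frac12)$ is truthful play in a market with three advertisers, at a geometric horizon with mean $2H$. Advertiser 1 has constant utility $1/2$, and her rivals have Bernoulli utilities with mean $w/2$. By Lemma 10 her profit is at least $\kappa H-\rho_0$, so $EP_1\le wH+\rho_0$. Each missed request loses at least $\kappa/2$ in welfare, so $EZ\le4R/\kappa$ by (i). Hence
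$$F(\tfrac12,\tfrac12,\tfrac12)\le wH+\rho.\tag{8}$$

For $y\in[1/2,3/4]$, the experiment $(y,y,y)$ is also a *deviation* in a market with two advertisers, at a geometric horizon with mean $H$. In this market advertiser 1 has constant utility 1, and her rival has Bernoulli utilities with mean $w$. Advertiser 1 opens an extra account, either before or after her rival opens his. It is thus account 2 or account 3, as she chooses.

Write $x=y$ at early steps and $x=1/2$ otherwise. At each step she inserts a fake request with probability $H(1-x)/(H+x)$, and otherwise waits for the next genuine user. The accounting then stops with probability $x/(H+x)$. If it does not stop, the request is genuine with probability $x$, so her rival's report would be Bernoulli with mean $wx$. She reports $1/2$ on account 1, and an independent Bernoulli variable with mean $wx$ on her extra account. This reproduces the experiment.

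Account 1 receives all but at most $Z$ of the genuine users, and the extra account pays at most $Z$. Her expected profit is therefore at least $H-EP_1-2EZ$. By Lemma 10 and (ii), it is at most $\kappa H+\rho$. Hence
$$E[f]\ge wH-\rho+EZ.\tag{9}$$
This argument proves (9) however the extra account chooses its reports.

*Step 2: choice of $y$.* The function $F$ may be differentiated under the expectation, because $T$ has geometric tails and at most $k$ reports depend on $b$ or $c$.

Let $y$ minimize $F(y,y,y)+9\rho(y-\frac12)$ over $[1/2,3/4]$. By (8) and (9), the value at $3/4$ exceeds the value at $1/2$, so $y<3/4$. From now on all expectations and derivatives are taken at $(y,y,y)$. Minimality, together with (8) and (9), gives
$$E[f]\le wH+\rho,\qquad EZ\le2\rho,\qquad\partial_aF+\partial_bF+\partial_cF\ge-9\rho.\tag{10}$$

*Step 3: stopping sooner lowers the bill.* In this step all implied constants are absolute. Differentiating the likelihood gives $\partial_aF=E[f\sigma]$, where
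$$\sigma=\sum_{\text{early steps}}\Big(\frac{\mathbf 1\{\text{stop}\}}{y}-\frac1{H+y}\Big),\qquad|\sigma|\le2+\frac{T+1}H .$$
The variable $T$ is stochastically dominated by a geometric variable with mean $2H$. Thus $ET\le2H$, $E[T\sigma^2]=O(H)$ and $E[T^2\sigma^2]=O(H^2)$.

We first replace $f$ by $T/2$. The difference $T/2-P_1$ is nonnegative, and by (9) and (10) its mean is at most $\kappa H+5\rho$. Hence $E|f-T/2|\le\kappa H+11\rho\le12\kappa H$. Since $|f-T/2|\le3T$, the Cauchy–Schwarz inequality gives
$$\big|E[(f-T/2)\sigma]\big|\le\sqrt{12\kappa H\cdot3E[T\sigma^2]}=O(\sqrt\kappa H).$$

Next let $(T',\sigma')$ be the values of $(T,\sigma)$ when every step is treated as early, using the same random draws. Then
$$E[T'\sigma']=\frac{d}{dy}\frac Hy\le-H .$$
The two pairs agree unless $Z\ge k$, which has probability at most $2\kappa$ by (10). Applying Cauchy–Schwarz again gives $|E[T\sigma]-E[T'\sigma']|=O(\sqrt\kappa H)$.

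Altogether, $\partial_aF\le-H/2+O(\sqrt\kappa H)$. Fix $\kappa$ small enough that $\partial_aF\le-H/4$. Then (10) gives $\partial_bF+\partial_cF\ge H/8$.

Suppose that $\partial_cF\ge H/16$. The other case is the same, with account 2 in place of account 3. Let $D$ be the sum of $r-wy$ over the reports $r$ made by account 3 at early steps. Differentiating the likelihood gives
$$\partial_cF=\frac{E[fD]}{y(1-wy)} .$$
Since $y(1-wy)\ge3/16$, we conclude that
$$E[fD]\ge H/100.\tag{11}$$

*Step 4: the extra account pretends to be unlucky.* The partial sums of $D$ form a martingale with at most $k$ increments, each bounded by 1. Let $B=\sqrt{8k\ln H}$. Let $\bar D$ be this martingale stopped when its absolute value first reaches $B$. Then $Q=1-\bar D/(4B)$ is a martingale that starts at 1 and stays in $[1/2,3/2]$.

Let advertiser 1 take account 3 as her extra account and follow the deviation of Step 1, with one change. Whenever account 3 reports, she multiplies the probability of each possible report by $Q_{\rm new}/Q_{\rm old}$, the factor by which that report would change $Q$. The new probabilities sum to one because $Q$ is a martingale.

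The resulting experiment has density $Q$ with respect to the old one. So (9) gives $E[fQ]\ge wH-\rho$. Together with (10), this yields
$$E[f\bar D]\le8B\rho .$$

By the maximal Azuma–Hoeffding inequality, $\Pr[\bar D\ne D]\le2e^{-B^2/(2k)}=2H^{-4}$. Since $|D-\bar D|\le k\le H$ and $E[f^2]=O(H^2)$, we have $|E[f(D-\bar D)]|=O(1)$. Comparing with (11),
$$H/100\le8B\rho+O(1)=O\big(\rho^{3/2}\sqrt{\log H}\big).$$
Thus $\rho=\Omega(N^{2/3}/\log N)$. The theorem follows because $\rho=O(R\log N)$. □

## 5. DRIFTING UTILITIES AND BROWNIAN MOTION

We now let the expected utilities evolve. Both the best advertiser and her best rival may change over time, and the benchmark follows both.

**Theorem 11.** *Let $\epsilon\in\{1/5,1/6,\dots\}$.*

*(a) If $E\sum_{s<N}\max_i|\mu_{i,s+1}-\mu_{is}|\le\Gamma(N)$, then $\mathcal R_\epsilon$ is robust with error $\tilde O(N^{1-\epsilon}+\Gamma(N)N^{6\epsilon})$.*

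*(b) Suppose $\mu_{is}=\phi_i(Y_{is})$, where each $\phi_i$ is 1-Lipschitz and $(Y_s)$ is a martingale in $\mathbb R^n$ with $E\|Y_N-Y_1\|_2^2\le\Gamma(N)$. Then $\mathcal R_\epsilon$ is robust with error $\tilde O(N^{1-\epsilon}+\Gamma(N)N^{8\epsilon})$.*

*In either case, if $\Gamma(N)=O(N^\beta)$ with $0\le\beta<1$ and $\epsilon\le(1-\beta)/9$, the error is $\tilde O(N^{1-\epsilon})$.*

**Proof.** In (a), each change point uses up variation at least $\theta$, so $E[\Lambda]\le\Gamma(N)/\theta$.

In (b), the change points are stopping times, and $Y$ moves by at least $\theta$ between the starts of consecutive stretches. Martingale increments between successive stopping times, truncated at $N$, are orthogonal. Hence $\theta^2E[\Lambda]\le\Gamma(N)$.

In both cases, apply Corollary 6 with $\theta=N^{-2\epsilon}/(400n)$. □

Part (b) covers Brownian motions reflected at zero and at a known ceiling, because reflection can be realized by a 1-Lipschitz folding map. For example, take volatility 1 and ceiling $\sqrt N$, and measure utilities in units of the ceiling. Then $\Gamma(N)\le n$. With $\epsilon=1/9$, the error in the original units is $\tilde O(N^{25/18})$, while the benchmark welfare is of order $N^{3/2}$.

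The Brownian model of [18] has no ceiling. Our mechanism needs one, because a deposit must cover the largest charge that a single report can cause.

## 6. DISCUSSION AND OPEN PROBLEMS

**Many Publishers.** A network can run one copy of the mechanism for each site or keyword. By Proposition 1, a site gains exactly nothing from truthful advertisers by adding bots, and a site with no genuine users earns exactly zero from them. No fraud detection is needed for this.

**Scope.** Theorem 2 bounds what an advertiser can gain, not the harm she can do. A spiteful party can stall the market by opening many accounts. A publisher who runs a shill advertiser can raise prices, as in any second-price auction. We assume that fake requests are worthless, which excludes fake purchases that deceive the advertiser herself. Theorem 9 concerns mechanisms that have no outside measurement of genuine traffic. We have not optimized constants, and the start-up cost is exponential in $n$.

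**Open Problems.** The proof of Theorem 9 uses fake traffic and a fake identity together, and it does not determine the optimal rate when only one of them is available. We do not expect the exponents in Theorem 11 to be optimal. It would also be useful to remove the ceiling on utilities and to handle several slots per page.

## APPENDIX

## A. PROOF OF LEMMA 5

We use Freedman's inequality [9] in the following form. Suppose a martingale starts at zero and has increments bounded by $b$ in absolute value. The probability that at some time its absolute value is at least $x$, while the sum of its conditional variances is at most $v$, is at most $2\exp(-x^2/(2v+2bx))$.

Let $J$ be the shortest initial segment that violates (5), or let $J=I$ if there is none. Before the last user of $J$, every score is below $K$ and (5) holds. Hence, for every $j$,
$$\mu_j(J)\le K+\zeta K+1\le3K/2 .$$
This proves the first claim.

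Each of the $2n$ differences in (5) is a martingale with increments bounded by $1/q$. Its conditional variance at user $s$ is at most $\mu_{js}/q$. Through the first violation, these variances therefore sum to at most $3K/(2q)$. So the round is inaccurate with probability at most
$$4n\exp(-\zeta^2qK/4)\le4ne^{-6\ell}\le2^{-\ell}=\eta,$$
where we used $n\le\ell$.

Finally, $\mu^*(J)\le3nK/2$. Given the history through a violation, the expectation of $\mu^*(I\setminus J)$ is at most the expected total score still to be added in the round. That total is at most $nK+1/q$. Thus the conditional expectation of $\mu^*(I)$ given inaccuracy is $O(K)$, which proves the last claim. □

## B. PROOF OF LEMMA 10

Keep the rivals fixed. Let $U(x)$ and $X(x)$ be the expected profit and the expected number of items of advertiser 1 when she has constant utility $x$ and is truthful. Then $U\ge0$, $U(0)=0$ and $0\le X\le h$.

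An advertiser with utility $x$ can always report $x'$. So (ii) gives
$$U(x)\ge U(x')+(x-x')X(x')-2R.\tag{12}$$
Condition (i) gives
$$(x-w)(h-X(x))\le2R\ \text{ for }x>w,\qquad(w-x)X(x)\le2R\ \text{ for }x<w.\tag{13}$$
Let $t=\lceil\log_2h\rceil$.

For the lower bound, put $x_j=w+2^{-j}(v-w)$, so that $x_j-x_{j+1}=x_{j+1}-w$. By (12) and (13),
$$U(x_j)\ge U(x_{j+1})+(x_j-x_{j+1})h-4R .$$
Summing over $0\le j<t$ gives $U(v)\ge(v-w)h-1-4tR$.

For the upper bound, put $x_j=(1-2^{-j})w$, so that $x_{j+1}-x_j=w-x_{j+1}$. By (12) and (13),
$$U(x_{j+1})\le U(x_j)+(x_{j+1}-x_j)X(x_{j+1})+2R\le U(x_j)+4R .$$
Hence $U(x_t)\le4tR$. One more application of (12) gives
$$U(v)\le U(x_t)+(v-x_t)h+2R\le(v-w)h+1+(4t+2)R .$$
The lemma follows because $t=O(\log N)$ and $R\ge1$. □
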